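# A Short Proof of Tree Robustness for Loop-Structured Region Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main result of Gelfand and Welling on Generalized Belief Propagation (GBP). The result has two parts. A cycle basis is tree robust if and only if every nonempty subset of its cycles has a cyclic unique edge graph, and GBP on such a basis is exact on every embedded spanning tree. We obtain the first part by a greedy ordering. For the second we replace the calculus of reduction operators by one observation: deleting a loop together with an unshared, factor-free edge changes the free energy by a Kullback-Leibler divergence. The same observation shows that for an arbitrary cycle basis the global minimum of the free energy is exact on every embedded tree.

## 1 Introduction

Belief propagation (BP) is exact on a Markov network (MN) without cycles. GBP [11] aims to improve on BP by using larger regions, and a reasonable requirement on those regions is that they should not spoil the cases that BP already solves.

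Structured Region Graphs (SRGs) were introduced in [10], along with six reduction operators that preserve the stationary points of the free energy. These operators extend those of [9], and their validity proofs are deferred to a technical report. In [10, Theorem 8] they are used to remove the loops of a factor-free SRG one at a time, each through an edge that it shares with no other loop.

In [4] Gelfand and Welling required these edges to avoid a given spanning tree, and called a cycle basis *tree robust* if this is possible for every spanning tree. They characterized such bases by their unique edge graphs (their Theorem 6), and showed that the resulting SRGs are exact on all embedded trees (their Theorem 5). The closest later work we know is [3, Section 4]. It notes that the factorized measure of a basis built on trivial links reduces to the Bethe measure of the underlying tree.

We prove both theorems from the definitions. The order in which loops are removed is taken from [4, 10]. The main saving is in the proof of exactness, where one short lemma replaces the operators, their validity proofs, and the intermediate region graphs they create. The same lemma proves the exactness of BP on a tree, so that result is not assumed either.

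The saving in the characterization is smaller. Sufficiency is the greedy argument outlined in [4]. For necessity, that outline argues that every ordering must meet a bad subset or a bad superset of it, and we dispense with this step. The formal proofs of [4] are in supplementary material that we have not seen, so our comparisons refer to its main text and to [9, 10].

The proof occupies Sections 2 to 5. Section 6 relates our definitions to the wording of [4], and Section 7 gives an extension.

## 2 Loop-SRGs and their Free Energy

Let $G=(V,E)$ be a finite connected simple graph. We consider a pairwise MN on variables with finitely many states,

$$p(\mathbf x)=\frac1Z\prod_{v\in V}f_v(x_v)\prod_{e\in E}f_e(\mathbf x_e).$$

As usual in the study of fixed points, factors and beliefs are positive. Removing the factor on $e$ means setting $f_e\equiv1$. We write $H$ for entropy, $D$ for Kullback-Leibler divergence, and $\langle a,g\rangle=\sum_x a(x)g(x)$.

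DEFINITION 1. *Let $\mathcal B$ be a set of simple cycles of $G$, called loops. The <u>Loop-SRG</u> of $(G,\mathcal B)$ has a region for each loop, edge and vertex. The children of a loop are its edges, and the children of an edge are its endpoints. For $\mathcal B=\emptyset$ this is the <u>Bethe region graph</u> of $G$.*

Each region $R$ holds a distribution $b_R$ on its variables, called its belief. Beliefs are required to be *consistent*, meaning that parents marginalize to their children. The counting numbers are $\kappa_R=1-\sum_{A\in an(R)}\kappa_A$, where $an(R)$ is the set of ancestors of $R$. The free energy is

$$F(b)=-\sum_v\langle b_v,\log f_v\rangle-\sum_e\langle b_e,\log f_e\rangle-\sum_R\kappa_RH(b_R).\tag{1}$$

As in [10], the *fixed points* of GBP are the stationary points of $F$. These are the points where the derivative of $F$ vanishes in every direction that preserves normalization and consistency.

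It is convenient to regroup the entropy in (1). For $e=uv$ let $M_e=H(b_u)+H(b_v)-H(b_e)$, and for a subgraph $U$ of $G$ let

$$h(U)=\sum_{v\in U}H(b_v)-\sum_{e\in U}M_e$$

be its Bethe entropy. Let $n_e$ and $n_v$ count the loops through $e$ and $v$, and let $d_v$ be the degree of $v$. Since $\sum_{e\ni v}n_e=2n_v$, the counting numbers are $\kappa_C=1$, $\kappa_e=1-n_e$ and $\kappa_v=1-d_v+n_v$. Comparing coefficients gives

$$\sum_R\kappa_RH(b_R)=h(G)+\sum_{C\in\mathcal B}\big(H(b_C)-h(C)\big).\tag{2}$$

## 3 A Property of Trees

For a tree $U$ in $G$, not necessarily spanning, define

$$q_U=\prod_{v\in U}b_v\prod_{uv\in U}\frac{b_{uv}}{b_ub_v}.$$

This is the distribution obtained by sampling a root from its belief, and then each further vertex $v$ from $b_{uv}/b_u$, where $u$ is its neighbor towards the root. So $q_U$ *agrees with $b$ on $U$*: its marginals on the vertices and edges of $U$ are the beliefs.

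Let $r$ be any distribution on the variables of $U$ that agrees with $b$ on $U$. Averaging $-\log q_U$ term by term under $r$ gives $h(U)$. This yields the classical identity [1]

$$D(r\|q_U)=h(U)-H(r).\tag{3}$$

LEMMA 1. *Consider the pairs $(b,r)$ in which $b$ is a consistent set of beliefs and $r$ is a positive distribution on the variables of $U$ that agrees with $b$ on $U$. Such a pair is stationary for*

$$\Phi(b,r)=F(b)+D(r\|q_U)$$

*iff $r=q_U$ and $b$ is stationary for $F$.*

*Proof.* Hold $b$ fixed and move $r$ along the segment to $q_U$. This respects the constraints and changes only the divergence, which is convex in $r$ and ends at $0$. The initial slope of $\Phi$ is therefore at most $-D(r\|q_U)$, so stationarity forces $r=q_U$.

Where $r=q_U$, the divergence is at its minimum over all pairs, so its derivative vanishes and $d\Phi=dF$. Every feasible variation of $b$ extends to the pair by keeping $r=q_U$. Hence $\Phi$ is stationary there iff $F$ is. □

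The device of adding a divergence that can always be set to zero is familiar from the variational view of EM [7].

## 4 Tree Robust Cycle Bases

A *cycle basis* of $G$ is a set of simple cycles that forms a basis of the cycle space over $GF(2)$. It has $\mu=|E|-|V|+1$ members, which is also the number of edges outside any spanning tree. The next two definitions are those of [4].

DEFINITION 2. *A cycle basis $\mathcal B$ is <u>Tree Exact</u> for a spanning tree $T$ if it has an ordering $C_1,\dots,C_\mu$ and edges*

$$e_i\in C_i\setminus(T\cup C_1\cup\dots\cup C_{i-1}),\qquad i=1,\dots,\mu.$$

*It is <u>Tree Robust</u> (TR) if this holds for every spanning tree.*

The case $i=1$ is omitted in [4]. It holds automatically, because a tree contains no cycle.

DEFINITION 3. *For $\mathcal S\subseteq\mathcal B$, the <u>Unique Edge Graph</u> $I(\mathcal S)$ consists of the edges that lie on exactly one member of $\mathcal S$.*

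THEOREM 1 ([4, Theorem 6]). *A cycle basis $\mathcal B$ is TR iff $I(\mathcal S)$ contains a cycle for every nonempty $\mathcal S\subseteq\mathcal B$.*

*Proof.* Every forest in $G$ extends to a spanning tree. So $I(\mathcal S)$ contains a cycle iff $I(\mathcal S)\not\subseteq T$ for every spanning tree $T$. It therefore suffices to fix $T$ and show that $\mathcal B$ is tree exact for $T$ iff $I(\mathcal S)\not\subseteq T$ for all nonempty $\mathcal S$.

Given an ordering as in Definition 2, let $C_i$ be the last member of $\mathcal S$ in it. Then $e_i\in I(\mathcal S)\setminus T$.

Conversely, build the ordering from the back. While the set $\mathcal S$ of unplaced cycles is nonempty, pick an edge of $I(\mathcal S)\setminus T$. Give the last free position to the one member of $\mathcal S$ that contains it. This edge lies neither in $T$ nor on a cycle in an earlier position. □

This is the standard peeling argument, also used for stopping sets in erasure decoding [2]. The assumption in [4] that $\mathcal B$ is fundamental is not needed. The proof applies to any set of cycles, so subsets of a TR basis are also TR, as in [4, Corollary 1].

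## 5 Tree Robust SRGs

We now pass from cycle bases to GBP.

DEFINITION 4. *A Loop-SRG <u>reduces</u> to a smaller one if forgetting the extra beliefs is a bijection between their fixed points that preserves the free energy. It is <u>Tree Exact</u> for $T$ if, once the factors outside $T$ are removed, it reduces to the Bethe region graph of $T$. It is <u>Tree Robust</u> if this holds for every spanning tree.*

THEOREM 2 ([4, Theorem 5]). *Let the cycle basis $\mathcal B$ be tree exact for $T$, and let $f_e\equiv1$ for $e\notin T$. Then the Loop-SRG of $(G,\mathcal B)$ reduces to the Bethe region graph of $T$. It has exactly one fixed point. There $F=-\log Z$, and the beliefs on all vertices and on the edges of $T$ are the marginals of $p$. In particular, a TR cycle basis gives a TR Loop-SRG.*

*Proof.* Consider any Loop-SRG in which an edge $e$ has no factor and lies on exactly one loop $C$. Let $P$ be the path $C-e$. Delete the regions $C$ and $e$, and write $b'$ and $F'$ for the beliefs and free energy of the remaining Loop-SRG.

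We have $h(G)-h(C)=h(G-e)-h(P)$, since $M_e$ cancels. So (2) and (3) give

$$F(b)=F'(b')+h(P)-H(b_C)=F'(b')+D(b_C\|q_P).\tag{4}$$

Given $b'$, the only constraint on $b_C$ is that it agree with $b'$ on $P$, and $b_e$ is then its marginal on $e$. By Lemma 1 with $U=P$ and $r=b_C$, the deletion is a reduction.

Apply this to $(C_\mu,e_\mu),\dots,(C_1,e_1)$ in turn, as Definition 2 permits. This deletes all loops and $\mu$ distinct edges outside $T$, so it leaves the Bethe region graph of $T$.

Let $F_T$ be the free energy of this region graph, and apply Lemma 1 once more, with $U=T$. Now $r$ ranges over all positive distributions on $\mathbf x$, and it determines $b$. By (3),

$$F_T(b)+D(r\|q_T)=-\langle r,\log(Zp)\rangle-H(r)=D(r\|p)-\log Z.\tag{5}$$

The right side is strictly convex in $r$, so its only stationary point is its minimum $r=p$. Hence $F_T$ has exactly one stationary point, given by the marginals of $p$, and its value there is $-\log Z$. □

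This completes the proof of the main result. Non-singularity follows as a special case. Recall that [4] calls a basis *fundamental* if it has an ordering with edges $e_i\in C_i\setminus(C_1\cup\dots\cup C_{i-1})$.

COROLLARY 1 ([4, Theorem 4]). *For a fundamental cycle basis, $\sum_R\kappa_R=1$, and with uniform factors the only fixed point has uniform beliefs.*

*Proof.* Since $\sum_en_e=\sum_vn_v$, we have $\sum_R\kappa_R=\mu-|E|+|V|=1$. Next delete $e_\mu,\dots,e_1$ from $G$. Each lies on a cycle when it is deleted, so a spanning tree $T$ remains, and $\mathcal B$ is tree exact for $T$. By Theorem 2 the fixed point is unique and is uniform on $T$. Restoring the loops by $b_C=q_P$ keeps all beliefs uniform. □

## 6 Operators and Messages

The proofs above use neither reduction operators nor messages. For comparison with [4], we check that Theorem 2 also holds when worded in those terms.

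**Operators.** In [4] a reduction is a sequence of the operators of [10]. Each of our deletions can be written as such a sequence, following the proof of [10, Theorem 8]:

1. Drop $e$, and use Grow/Shrink to make the cliques of $C$ the edges and vertices of $P$. As $e$ has no factor, the structure of this region is now $P$.
2. Split at each interior vertex of $P$, and Merge each separator with its vertex region. This leaves an outer copy of each edge $e'$ of $P$ above the region $e'$.
3. If $e'$ lies on another loop, Factor-Move the factors of the copy to that loop and Merge the copy with $e'$. Otherwise Drop $e'$ and keep the copy.

Redundant links are removed by Link-Death as they arise. The sequence does not depend on the values of the retained factors.

**Messages.** The correspondence in [11] between stationary points and parent-to-child fixed points assumes nonzero counting numbers, which can fail in a Loop-SRG. Möbius inversion, as in [8], avoids this assumption.

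Write $Q\preceq R$ if $Q$ is $R$ or a descendant of $R$, and put $f_C=1$ for loops. Define functions $\theta_Q(\mathbf x_Q)$ recursively by $\log b_R=\sum_{Q\preceq R}\theta_Q$. Since $\sum_{R\succeq Q}\kappa_R=1$, the derivative of $F$ in a feasible direction $\delta$ is $\sum_Q\langle\delta_Q,\theta_Q-\log f_Q\rangle$. This vanishes for all such $\delta$ iff there are Lagrange multipliers $\lambda_{A\to Q}(\mathbf x_Q)$ with

$$\theta_Q=\log f_Q+\sum_{A\text{ parent of }Q}\lambda_{A\to Q}-\sum_{Q'\text{ child of }Q}\lambda_{Q\to Q'}+\text{const}.$$

Summing over $Q\preceq R$ is invertible, and it cancels the multipliers on links among $R$ and its descendants. The resulting equations are the belief equations (5)-(6) of [4], with messages $m=\exp\lambda$. So the stationary points of $F$ are exactly the beliefs at positive fixed points of the parent-to-child algorithm.

## 7 General Cycle Bases

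The computation in (4) can be made for all loops at once, even when no ordering exists. We have not found the resulting statement in the literature. Allocating regions to subregions has been used before, to prove convexity of free energies [5, 6].

In this section beliefs may have zeros. We set $q_U(\mathbf x)=0$ when some $b_v(x_v)=0$, and (3) remains valid.

THEOREM 3. *Let $\mathcal B$ be any cycle basis, let $T$ be a spanning tree, and let $f_e\equiv1$ for $e\notin T$. The minimum of $F$ over consistent nonnegative beliefs is $-\log Z$. Every minimizer is exact on all vertices and on the edges of $T$.*

*Proof.* A nonempty sum of basis cycles contains a cycle, so it is not contained in $T$. The square incidence matrix of $\mathcal B$ against $E\setminus T$ is therefore invertible over $GF(2)$. A nonzero term of its determinant gives a bijection $C\mapsto e_C$ onto $E\setminus T$ with $e_C\in C$.

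Each $M_{e_C}$ in (2) cancels between $h(G)$ and $h(C)$. Using (3), and (5) with $r=q_T$, we obtain

$$F(b)+\log Z=D(q_T\|p)+\sum_{C\in\mathcal B}D(b_C\|q_{C-e_C}).$$

It remains to show that all terms on the right can vanish together. Fix the beliefs on $T$ to be the marginals of $p$. The families $(b_e)_{e\notin T}$ consistent with these vertex beliefs form a nonempty compact convex set. Replace every $b_{e_C}$ simultaneously by the marginal of $q_{C-e_C}$ on the endpoints of $e_C$. This is a continuous map of the set into itself, so it has a fixed point by Brouwer's theorem. At that point the choice $b_C=q_{C-e_C}$ is consistent and makes every term zero. □

## 8 Conclusion

This paper reproved the tree robustness theorems of [4] from a greedy ordering and identity (4), using only the nonnegativity and convexity of the divergence. The identity also clarifies what tree robustness contributes. On an embedded tree every cycle basis has the correct global minimum, and tree robustness guarantees that this minimum is the only fixed point. These results concern fixed points, and make no claim about the convergence of a particular message schedule.
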